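# Causal Sinkhorn Distributionally Robust Optimization with Limited Adaptivity: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many scenarios are needed to solve the causal Sinkhorn distributionally robust optimization (Causal-SDRO) model of Zhang and Wang (2026). The dominant parameter is $\kappa=\exp(B/\lambda\epsilon)$, where $B$ bounds the loss, $\lambda$ is the transport penalty and $\epsilon$ is the entropic regularization. Suppose that every covariate has $n$ observed outcomes, and that an algorithm may evaluate the loss in $r$ successive batches at each perturbed covariate. We show that estimating the objective or its gradient to accuracy $\varepsilon$ takes $\tilde\Theta(\kappa^{1+\gamma(r,n)}\varepsilon^{-2})$ scenarios, for an explicit exponent $\gamma(r,n)$. The same holds for finding a stationary point in a bounded region of fixed dimension. One-batch methods, including the algorithm of Zhang and Wang and standard multilevel Monte Carlo, must pay $\kappa^{2-1/n}$, whereas the non-causal model costs $\kappa$. As $n\to\infty$, the optimal exponents for one to four batches tend to $2$, $5/4$, $17/16$ and $109/108$. The exponent equals $1$ exactly when $r\ge n$. The upper bounds come from an exact sampler for the worst-case distribution.

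## 1 Introduction

Contextual distributionally robust optimization (DRO) selects a decision rule that performs well under every plausible joint law of covariates and outcomes. Causal transport (Yang et al., 2026) prevents the adversary from using the outcome when moving the covariate. Entropic regularization (Wang et al., 2025) makes the worst-case law continuous. Zhang and Wang (2026) combine the two in Causal-SDRO.

Their algorithm, CM-SCSC, finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-5})$ samples, and they suggest multilevel Monte Carlo (MLMC) as a way to do better. This rate hides a power of $\kappa$, which grows exponentially as the penalty or the regularization decreases. Tracking the unoptimized constants in their proof gives a bound of order at least $\kappa^{25}\varepsilon^{-5}$. Without the causal constraint, rejection sampling produces an unbiased gradient from at most $\kappa$ loss evaluations on average. We therefore ask:

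> *How far can the cost of Causal-SDRO be reduced, and does causality make Sinkhorn DRO harder to compute?*

The answer depends on how often an algorithm looks at the losses before choosing its inner sample. We obtain three results.

1. **A lower bound.** Algorithms that use $r$ batches per perturbed covariate need order $\kappa^{1+\gamma(r,n)}\varepsilon^{-2}$ scenarios. In particular, no tuning of CM-SCSC, and no MLMC scheme that draws its level in advance, improves on $\kappa^{2-1/n}$. To our knowledge, this is the first complexity separation between causal and non-causal Sinkhorn DRO.
2. **A matching algorithm.** An $r$-batch sampler draws exactly from the worst-case distribution at cost $\tilde{\mathcal O}(\kappa^{1+\gamma(r,n)})$. It attains the lower bound for every $r$ and $n$.
3. **The value of each batch.** The exponent $\gamma(r,n)$ decays like $r^{-r+o(r)}$ while $r<n$, and vanishes at $r=n$. For $n=10$, the largest value in the experiments of Zhang and Wang, a second batch lowers the optimal cost from $\kappa^{1.9}$ to $\kappa^{1.2}$.

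Section 2 sets up the model. Section 3 states the lower bound, and Section 4 gives the algorithm. Section 5 evaluates the exponent, and Section 6 concludes. Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

*Notation.* We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide factors polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.

## 2 The Causal-SDRO Model and Batch Algorithms

The data consist of covariates $\hat x_1,\dots,\hat x_M$, each with $n$ outcomes $\hat y_{m,1},\dots,\hat y_{m,n}$, which we call *replicates*. We use the $\ell_p$ transport cost with $p\in\{1,2\}$ and Lebesgue reference measures. The perturbations $\xi_1\sim U_\epsilon$ and $\xi_2\sim W_\epsilon$ then have independent coordinates with density proportional to $e^{-|t|^p/\epsilon}$.

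Let $L(\theta;x,y)=\Psi(f_\theta(x),y)$ be the loss of the decision rule $f_\theta$, and put $\tau=\lambda\epsilon$. The dual objective of soft-constrained Causal-SDRO (Zhang and Wang, 2026, Section 5.1) is

$$
F(\theta)=\frac{\tau}{M}\sum_{m=1}^M\log Z_m(\theta),\qquad
Z_m(\theta)=\mathbb E_{\xi_1}\prod_{j=1}^n Z_{m,j}(\theta,\hat x_m+\xi_1)^{1/n},
\tag{1}
$$

where $Z_{m,j}(\theta,x)=\mathbb E_{\xi_2}\exp\{L(\theta;x,\hat y_{m,j}+\xi_2)/\tau\}$. Non-causal Sinkhorn DRO is the case $n=1$, with every observation treated as its own group.

The worst-case distribution $\mathbb P^*_\theta$ of their Theorem 2 is generated as follows.

- Draw $m\in[M]$ uniformly.
- Draw $x$ from the law of $\hat x_m+\xi_1$, reweighted by $\prod_jZ_{m,j}(\theta,x)^{1/n}$.
- Draw $j\in[n]$ uniformly, and draw $y$ from the law of $\hat y_{m,j}+\xi_2$, reweighted by $e^{L(\theta;x,y)/\tau}$.

We work under their Assumption 2.

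**Assumption 1.** The loss is measurable and satisfies $0\le L\le B$. For every $(x,y)$, it is $G$-Lipschitz in $\theta\in\mathbb R^{d_\theta}$, with an $S$-Lipschitz gradient.

Put $\kappa=e^{B/\tau}$. Differentiating (1) under the expectations gives

$$
\nabla F(\theta)=\mathbb E_{(x,y)\sim\mathbb P^*_\theta}\nabla_\theta L(\theta;x,y).
\tag{2}
$$

**Definition 1 ($r$-Batch Algorithm).** The algorithm knows the data and all constants, and accesses the loss in steps. In each step it draws a new $\xi_1\sim U_\epsilon$ or returns to an earlier draw. It then submits a *batch*, which is a nonempty finite list of pairs $(m,y)$. For each *scenario* $(\hat x_m+\xi_1,y)$ in the batch, it receives the whole function $L(\cdot\,;\hat x_m+\xi_1,y)$. Each draw may be used in at most $r$ batches. All choices may be random and may depend on the entire past. The *cost* is the total number of scenarios.

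The definition does not restrict the number of iterations, the memory or the update rule.

**Example 1 (Existing Methods).** CM-SCSC draws $\xi_1$ and a fixed number of inner perturbations in each iteration, so it uses one batch. The same is true of sample average approximation, and of MLMC estimators whose level is drawn before the losses are evaluated (Hu et al., 2024).

**Definition 2 (Batch Exponent).** Let $\mathcal A(r,n)$ be the set of vectors $a=(a_1,\dots,a_{r+1})$ whose entries are positive multiples of $1/n$ and sum to one. For such a vector, define

$$
P_0=0,\qquad P_1=1,\qquad P_{k+1}=P_k-a_kP_{k-1}\quad(1\le k\le r+1).
$$

Set

$$
\gamma(r,n)=\max_{a\in\mathcal A(r,n)}\frac{a_1a_2\cdots a_r}{P_r}\quad\text{if }r<n,
\qquad \gamma(r,n)=0\quad\text{if }r\ge n.
\tag{3}
$$

We have $0\le\gamma(r,n)<1$ and $\gamma(1,n)=1-1/n$; see Proposition 1.

## 3 Lower Bound for Causal-SDRO

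Let $G_0=\min\{G,\sqrt{S\tau}\}$.

**Theorem 1 (Lower Bound).** *Let $r,n\ge1$, $B\ge4\tau$ and $0<\delta\le c\,n^{-3}$. Suppose that an $r$-batch algorithm performs one of the following tasks with probability at least $2/3$ on every instance satisfying Assumption 1:*

1. *estimate $F(\theta)$ at a given $\theta$ to within $\tau\delta$;*
2. *estimate $\nabla F(\theta)$ at a given $\theta$ to within $G_0\delta/2$;*
3. *find $\theta$ with $\|\nabla F(\theta)\|\le G_0\delta/2$.*

*Then its expected cost on some instance is at least*

$$
c\,n^{-6}\,\kappa^{1+\gamma(r,n)}\,\delta^{-2}.
$$

*The same bound holds for algorithms that choose arbitrary points $(x,y)$ in $r$ rounds in total.*

*The hard instances have $M=d_\theta=1$, and their covariates and outcomes have dimension $\mathcal O(\log(\kappa/\delta))$. Their losses are $\mathcal O(B\epsilon^{-1/p}\log(\kappa/\delta))$-Lipschitz in $(x,y)$, and $F$ has a stationary point with $|\theta|\le\pi\tau/G_0$.*

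See Appendix B.2 for the proof. By Markov's inequality, the third task also covers the criterion $\mathbb E\|\nabla F\|^2\le\varepsilon^2$ used by Zhang and Wang.

**Example 1 (Revisited).** For one batch, the idea of the construction is as follows. At a fraction $\kappa^{-(1-1/n)}$ of the perturbed covariates, $n-1$ replicates have nearly maximal loss. The geometric mean in (1) gives these covariates a constant share of $Z_m$. There, the remaining replicate has a large loss with probability about $1/\kappa$, which changes its factor by a constant. A one-batch method must search for this second rare event before it knows whether the covariate matters. It therefore pays $\kappa^{1-1/n}\cdot\kappa$. For $r$ batches we nest $r$ rare sets of covariates, chosen so that each batch advances by only one set.

## 4 Algorithm Attaining the Lower Bound

Section 4.1 constructs an exact sampler for $\mathbb P^*_\theta$, and Section 4.2 applies it to the three tasks.

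### 4.1 Exact Sampling from the Worst-Case Distribution

For $n=1$ we draw $m$, propose $(x,y)$ from the kernels, and accept with probability $e^{L/\tau}/\kappa$. We repeat the proposal until one is accepted. For $n\ge2$ we use Algorithm 1, where $\gamma=\gamma(r,n)$ and

$$
\varphi(K)=\prod_{i=1}^{K-1}\Big(1-\frac1{ni}\Big).
$$

**Algorithm 1 ($r$-Batch Sampler).** Draw $m\in[M]$ uniformly. Repeat the following *trial*, with fresh randomness, until it accepts.

1. Draw $x=\hat x_m+\xi_1$ and $V\sim\mathrm{Unif}(0,1)$. For $j\in[n]$ and $i\ge1$, let $y_{j,i}$ be independent copies of $\hat y_{m,j}+\xi_2$, and let $V_{j,i}\sim\mathrm{Unif}(0,1)$ be independent. These are generated as needed.
2. Define the *first hit* of replicate $j$, which is not yet known, by
$$K_j=\min\{i:V_{j,i}\le e^{L(\theta;x,y_{j,i})/\tau}/\kappa\}.$$
Compute $H=\max\{2,\ \max_j\min\{i:V_{j,i}\le1/\kappa\}\}$. This needs no loss evaluation, and $K_j\le H$. Initialize $\bar K_j=H$.
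3. For $k=1,\dots,r$, set
$$
w_k=\prod_{j}\bar K_j^{-1/n},\qquad Q_k=\Big\lfloor\min\Big\{H,\ \frac{H^{1+\gamma}w_k}{V}\Big\}\Big\rfloor .
$$
In one batch, evaluate all scenarios $(x,y_{j,i})$ with $i\le Q_k$ that have not yet been evaluated. For every $j$ with $K_j\le Q_k$, call $j$ *resolved* and set $\bar K_j=K_j$.
4. Accept if all replicates are resolved and $V\le\prod_j\varphi(K_j)$. On acceptance, output $(x,y_{j,K_j})$ for a uniformly random $j$.

The weight $\varphi$ comes from the Bernoulli factory for fractional powers (Wästlund, 1999; Mendo, 2019). The new ingredient is the schedule in Step 3. It spends in proportion to a certified *lower* bound on the weight of the covariate, which keeps the cost small. The extra factor $H^\gamma$ ensures that every trial that should be accepted is fully resolved within $r$ batches.

**Theorem 2 (Exact Sampling).** *Under Assumption 1, the sampler is an $r$-batch algorithm, and its output has law exactly $\mathbb P^*_\theta$. Its expected cost is $\mathcal O(\mathcal T)$, where*

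$$
\mathcal T=n\log^3(2n)\cdot\kappa^{1+\gamma(r,n)}\log(e\kappa).
$$

See Appendix B.3 for the proof. The analysis is conditional on $m$, so unequal group sizes $n_m$ are handled by using $\gamma(r,n_m)$ in group $m$.

### 4.2 Estimation and Optimization

Let $S_F=S+G^2/\tau$.

**Theorem 3 (Upper Bounds).** *Let Assumption 1 hold, with $0<\delta\le1$ and $0<\varepsilon\le G$. There are $r$-batch algorithms with the following expected costs. The first three succeed with probability at least $2/3$.*

1. *Estimating $F(\theta)$ to within $\tau\delta$ costs $\mathcal O(\mathcal T\log^2(e\kappa)\,\delta^{-2})$.*
2. *Estimating $\nabla F(\theta)$ to within $\varepsilon$ costs $\mathcal O(\mathcal TG^2\varepsilon^{-2})$.*
3. *Suppose that $d_\theta$ is fixed and a given ball of radius $R_\Theta$ contains a stationary point. Then finding $\theta$ with $\|\nabla F(\theta)\|\le\varepsilon$ costs*
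$$\mathcal O\big(\mathcal T\,(1+R_\Theta G/\tau)^{d_\theta}\,G^2\varepsilon^{-2}\log^2(2+R_\Theta S_F/\varepsilon)\big).$$
4. *In any dimension, stochastic gradient descent with the sampler achieves $\mathbb E\|\nabla F(\theta)\|^2\le\varepsilon^2$ at cost $\mathcal O(\mathcal T\lceil BS_FG^2\varepsilon^{-4}\rceil)$.*

*In items 1, 2 and 4, each scenario is evaluated at a single value of $\theta$.*

See Appendix B.4 for the proof.

**Remark 1 (Tightness).** Fix $B$, $G$ and $S$, so that $\tau=B/\log\kappa$. For the accuracies covered by Theorem 1, items 1–3 match the lower bound, and each task has complexity $\tilde\Theta(\kappa^{1+\gamma(r,n)}\varepsilon^{-2})$. Item 4 shows that $1+\gamma(r,n)$ is also the optimal exponent of $\kappa$ among dimension-free methods. We do not claim that its exponent of $\varepsilon$ is optimal.

## 5 Values of the Exponent

**Proposition 1 (Properties of the Batch Exponent).** *We have $\gamma(1,n)=1-1/n$ and $\gamma(2,n)=\lfloor(n-1)^2/4\rfloor/n^2$. For $2\le r<n$,*

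$$
(2r)^{-r}\le\gamma(r,n)\le\tfrac14(r-1)^{-(r-1)}.
$$

*For $r\in\{2,3,4\}$, $\gamma(r,n)$ tends to the upper bound as $n\to\infty$.*

See Appendix B.5 for the proof. The following table lists $\gamma(r,n)$, including the group sizes $1$, $5$ and $10$ used by Zhang and Wang.

| $n$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| 1 (non-causal) | 0 | 0 | 0 | 0 |
| 2 | 1/2 | 0 | 0 | 0 |
| 5 | 4/5 | 4/25 | 2/75 | 1/375 |
| 10 | 9/10 | 1/5 | 1/25 | 3/625 |
| $n\to\infty$ | 1 | 1/4 | 1/16 | 1/108 |

**Remark 2 (Batches Needed to Match the Non-causal Cost).** Take $n=\lceil\log\kappa\rceil$ and $\delta=cn^{-3}$. The optimal cost is $\kappa(\log\kappa)^{\mathcal O(1)}$ exactly when $\gamma(r,n)=\mathcal O(\log\log\kappa/\log\kappa)$. For $r<n$, Proposition 1 gives $\log(1/\gamma)=(1+o(1))\,r\log r$. Hence $(1+o(1))\log\log\kappa/\log\log\log\kappa$ batches are necessary and sufficient.

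## 6 Conclusion

The causal constraint places a geometric mean between two rare-event expectations. When the inner sample is fixed in advance, this nearly squares the exponential factor in the cost of Sinkhorn DRO. A few adaptive batches remove most of the excess, and (3) gives the exact exponent that remains. These are worst-case results for black-box losses, so losses with known structure may be cheaper. We have not optimized the polynomial dependence on $n$.

# Appendix

## A Related Literature

*On Sinkhorn DRO and nested optimization.* The objective (1) and its worst-case distribution are due to Zhang and Wang (2026), who build on Wang et al. (2025) and Yang et al. (2026). Hu et al. (2024) and Şen et al. (2026) use MLMC to improve the dependence of nested problems on the accuracy. Our concern is the dependence on $\kappa$. The case $\gamma=0$ of Theorem 1 adapts the classical bound for estimating a small mean (Dagum et al., 2000). The new part is the excess exponent and its attainment.

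*On adaptive Monte Carlo.* Adaptive inner sampling is used in risk estimation by Broadie et al. (2011) and Giles and Haji-Ali (2019). The closest earlier separation is that of Heinrich (2024), who proves a polynomial gap between adaptive and non-adaptive mean computation in mixed-norm spaces. Hiding the signal in rare rows, and allocating effort through a pilot sample, both appear there. Lee and Valiant (2021) obtain a logarithmic gap for mixtures of coins, and arXiv:2612.50848 compares adaptive with preassigned sampling for nested expectations.

*On limited adaptivity.* Hierarchies in the number of rounds are known in property testing (Canonne and Gur, 2018). For exact sampling with interval weights, arXiv:2612.22215 obtains a trade-off governed by the power $1/r$. The exponent (3) arises from the geometric mean in (1) and decays much faster.

*On exact simulation.* The identity $\mathbb E\varphi(K)=q^{1/n}$, for $K$ geometric with parameter $q$, restates the factory of Mendo (2019), which extends Wästlund (1999). The unbiased estimator of a logarithm in Appendix B.4 is classical inverse binomial sampling (DeGroot, 1959).

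## B Omitted Proofs

Throughout, $\gamma=\gamma(r,n)$.

### B.1 Analysis for Definition 2 in Section 2

Let $a\in\mathcal A(r,n)$. Induction on $k$ gives

$$
1\ge P_k\ge1-\sum_{i=2}^{k-1}a_i>0\qquad(1\le k\le r+2).
\tag{4}
$$

For a sequence $t_0,\dots,t_{r+1}$, put $\mathcal D_k(t)=P_{k+1}t_k-P_kt_{k+1}$. Then $\mathcal D_0(t)=t_0$, and the recurrence for $P$ yields

$$
\mathcal D_k(t)-a_k\mathcal D_{k-1}(t)=P_k\,(t_k-t_{k+1}-a_kt_{k-1})\qquad(1\le k\le r).
\tag{5}
$$

Both the lower and the upper bound rest on this identity.

**Lemma 1 (Extremal Profile).** *Let $r<n$, and let $a$ attain the maximum in (3). There are numbers $1=s_0\ge s_1\ge\dots\ge s_r=0$ such that*

$$
\sum_{k=i}^ra_ks_{k-1}=s_i+\gamma\qquad(1\le i\le r).
\tag{6}
$$

*Proof.* Set $s_r=0$ and $s_{r+1}=-\gamma$, so that $\mathcal D_r(s)=a_1\cdots a_r$. For $k=r-1,\dots,0$, define

$$s_k=(a_1\cdots a_k+P_ks_{k+1})/P_{k+1}>0.$$

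Then $\mathcal D_k(s)=a_1\cdots a_k$ for all $0\le k\le r$, and in particular $s_0=1$. By (5), $s_k-s_{k+1}=a_ks_{k-1}\ge0$ for $1\le k\le r$. Summing these equations gives (6). Finally, (6) with $i=1$ gives $s_1\le a_1+(1-a_1)s_1$, so $s_1\le1$. ∎

### B.2 Proof of Theorem 1 in Section 3

**Parameters.** If $r<n$, put $\bar r=r$ and take $a,s$ from Lemma 1. If $r\ge n$, put $\bar r=0$, $a_1=1$ and $s_0=0$. In both cases $s_{\bar r}=0$ and $\bar r+1\le n$. Set

$$
\Lambda=e^{-4}\kappa\ge1,\quad \omega=\frac{G_0}{2\tau},\quad \eta=24000\,n^3\delta,\quad d=\lceil C_0\log(\kappa/\delta)\rceil,\quad R=(\epsilon d)^{1/p},
$$

where $C_0$ is a large absolute constant. The assumption on $\delta$ ensures that $\eta\le1/2$. For $0\le k\le\bar r$, let

$$\mu_k=\Lambda^{-\sum_{i=1}^ka_is_{i-1}}.$$

**Data.** There is one covariate, $\hat x=0\in\mathbb R^d$. Outcomes have the form $y=(y_0,y')\in\mathbb R\times\mathbb R^d$. For each $k\in[\bar r+1]$, place $na_k$ replicates at $(4kR,0)$, and call $\{y:|y_0-4kR|<2R\}$ the $k$-th *slab*.

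**Random labels.** We define two distributions $\mathbb Q_+$ and $\mathbb Q_-$. Independently for each orthant $o$ of $\mathbb R^d$, draw the following.

- A *level* $\ell_o\in\{0,\dots,\bar r\}$ with $\Pr(\ell_o\ge k)=\mu_k$.
- For each slab $k$ and orthant $o'$, a *mark* $X_{o,k,o'}\in\{0,1\}$. Given $\ell_o$, the marks are independent with means
$$\pi_k(\ell_o)=\Lambda^{s_{k-1}-1}\,\mathbf 1\{\ell_o\ge\min(k,\bar r)\}.$$
- A *sign* $\sigma_o\in\{-1,1\}$, independent of the level and the marks, with mean $\pm\eta$ under $\mathbb Q_\pm$.

**Loss.** Define the cutoffs

$$\chi(v)=\min\{1,\ 4d\,\epsilon^{-1/p}\min_i|v_i|\},\qquad \phi(t)=\min\{1,(2-|t|/R)^+\}.$$

For $u\in[-1,1]$, put $u_{o,k}=\sigma_ou\,\mathbf 1\{k=\bar r+1\}$. If $x\in o$, $y$ lies in slab $k$ and $y'\in o'$, set

$$
h(u;x,y)=X_{o,k,o'}\,\chi(x)\,\chi(y')\,\phi(y_0-4kR)\,(1+\log\Lambda+u_{o,k}).
$$

Set $h=0$ elsewhere, and define

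$$
L(\theta;x,y)=\tau\{1+\cos\omega\theta+h(\sin\omega\theta;x,y)\}.
$$

This has the form $\Psi(f_\theta(x),y)$ for the affine rule $f_\theta(x)=(\theta,x)$. It satisfies Assumption 1, since

$$0\le L\le\tau(4+\log\Lambda)=B,\qquad|\partial_\theta L|\le2\tau\omega\le G,\qquad|\partial_\theta^2L|\le2\tau\omega^2\le S.$$

The cutoffs vanish on the boundaries of the orthants and slabs. Hence $L$ is $\mathcal O(Bd\epsilon^{-1/p})$-Lipschitz in $(x,y)$.

**Objective.** Let $\xi$ be a $d$-dimensional kernel vector. Its orthant is uniform and independent of $\chi(\xi)$. Each coordinate has density at most $\epsilon^{-1/p}$, so $\Pr(\chi(\xi)=1)\ge1/2$.

Let $z_{o,k}(u,b)$ be the mean of $e^{h(u;x,\hat y+\xi_2)}$ over $\xi_2$, where $x\in o$, $\chi(x)=b$ and $\hat y=(4kR,0)$. With $b$ distributed as $\chi(\xi)$, formula (1) becomes

$$
F(\theta)=\tau\{1+\cos\omega\theta+\log Z(\sin\omega\theta)\},\qquad
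Z(u)=2^{-d}\sum_o\mathbb E_b\prod_kz_{o,k}(u,b)^{a_k}.
\tag{7}
$$

Since $F'(\mp\pi/2\omega)=\pm\tau\omega$, there is a stationary point with $|\theta|\le\pi\tau/G_0$.

We compare $Z$ with a deterministic function. Put

$$
\psi_b(u)=\mathbb E_\xi\, e^{b\chi(\xi)(1+\log\Lambda+u)}-1,\qquad \bar z_{o,k}(u,b)=1+\pi_k(\ell_o)\,\psi_b(u_{o,k}),
$$

and let $\Phi_\pm(u)=\log\mathbb E_{\mathbb Q_\pm}\mathbb E_b\prod_k\bar z_{o,k}(u,b)^{a_k}$.

**Lemma 2 (Separation).** *We have $\Phi_+(0)=\Phi_-(0)$, and $\Phi_+'-\Phi_-'\ge8\delta$ on $[-1,1]$.*

*Proof.* Levels below $\bar r$ contribute a constant $A_0$ to $e^{\Phi_\pm}$. Define the nondecreasing function

$$
\Gamma(u)=\mu_{\bar r}\,\mathbb E_b\Big[\big(1+\psi_b(u)/\Lambda\big)^{a_{\bar r+1}}\prod_{k\le\bar r}\big(1+\Lambda^{s_{k-1}-1}\psi_b(0)\big)^{a_k}\Big].
$$

Then $e^{\Phi_\pm}=A\pm\eta D$, where

$$A(u)=A_0+\tfrac12\big(\Gamma(u)+\Gamma(-u)\big),\qquad D(u)=\tfrac12\big(\Gamma(u)-\Gamma(-u)\big).$$

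The first claim follows from $D(0)=0$.

Since $0\le\psi_b\le e^2\Lambda$, every factor $\bar z_{o,k}$ lies in $[1,9\Lambda^{s_{k-1}}]$, and it equals $1$ when $\pi_k(\ell_o)=0$. At level $\ell$ the geometric mean is therefore at most $9/\mu_\ell$. That level has probability at most $\mu_\ell$, so $A\le9(\bar r+1)\le9n$. Also, $A-|D|=A_0+\min\{\Gamma(u),\Gamma(-u)\}\ge1$, because it is an average of geometric means that are at least $1$.

With probability at least $1/2$ we have $b=1$. In that case $\psi_1(0)\ge\Lambda/2$ and $\psi_1'(u)\ge\Lambda/2$. Therefore

$$
\Gamma'(u)\ge\mu_{\bar r}\cdot\frac12\cdot\frac{a_{\bar r+1}}{18}\cdot\frac1{2\mu_{\bar r}}\ge\frac1{72n}.
$$

It follows that $D'\ge1/(72n)$ and $|A'|\le D'$. Thus

$$
\Phi_+'-\Phi_-'=\frac{2\eta(D'A-DA')}{A^2-\eta^2D^2}\ge\frac{2\eta D'(A-|D|)}{A^2}\ge\frac{\eta}{2916\,n^3}\ge8\delta.\qquad∎
$$

**Lemma 3 (Concentration).** *We have $|\Phi'_\pm|\le1$. Under $\mathbb Q_\pm$, with probability at least $29/30$, both $|\log Z-\Phi_\pm|$ and $|(\log Z)'-\Phi_\pm'|$ are at most $\delta$ on all of $[-1,1]$.*

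*Proof.* Primes denote derivatives in $u$. Each $z_{o,k}$ and $\bar z_{o,k}$ is a mixture of functions $e^{\beta_0+\beta_1u}$ with $|\beta_1|\le1$ and values in $[1,\kappa]$. Each therefore satisfies $1\le z\le\kappa$ and $|z'|,|z''|\le z$. For a geometric mean $g=\prod_kz_k^{a_k}$ of such functions,

$$
\frac{g'}g=\sum_ka_k\frac{z_k'}{z_k},\qquad
\frac{g''}g=\sum_ka_k\frac{z_k''}{z_k}+\Big(\frac{g'}g\Big)^2-\sum_ka_k\Big(\frac{z'_k}{z_k}\Big)^2.
$$

Hence $|g'|\le g$ and $|g''|\le2g$, and these bounds survive averaging. The first derivatives of $\log Z$ and $\Phi_\pm$ are thus bounded by $1$, and their second derivatives by $3$.

Fix $u$ and $b$. The first coordinate of $\xi_2$ exceeds $R$ in absolute value with probability at most $e^{-R^p/\epsilon}=e^{-d}$. Consequently $z_{o,k}$ and its derivative are within $2\kappa e^{-d}$ of

$$2^{-d}\sum_{o'}\big(1+X_{o,k,o'}\psi_b(u_{o,k})\big)$$

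and its derivative. Given $(\ell_o,\sigma_o)$, this is an average of $2^d$ independent terms with mean $\bar z_{o,k}$. The terms and their derivatives are bounded by $\kappa$, so

$$\mathbb E|z_{o,k}-\bar z_{o,k}|+\mathbb E|z'_{o,k}-\bar z'_{o,k}|\le C\kappa2^{-d/2}.$$

On the convex set $\{1\le z_k\le\kappa,\ |z_k'|\le z_k\}$, the partial derivatives of $g$ and $g'$ with respect to $z_k$ and $z_k'$ are bounded by $2a_k\kappa$. Replacing $z$ by $\bar z$ in (7) thus changes $Z(u)$ and $Z'(u)$ by at most $C\kappa^22^{-d/2}$ in mean absolute value. What remains is an average over $o$ of $2^d$ independent terms with mean $e^{\Phi_\pm(u)}$. These terms and their derivatives are again bounded by $\kappa$.

The map $(z,z')\mapsto(\log z,z'/z)$ has partial derivatives bounded by $1$ on $\{z\ge1,\ |z'|\le z\}$. Hence both errors in the lemma have expectation at most $C\kappa^22^{-d/2}$ at each fixed $u$. Apply Markov's inequality at level $\delta/2$ on a grid of spacing $\delta/12$, and extend to $[-1,1]$ using the derivative bounds. The failure probability is at most $C\kappa^22^{-d/2}\delta^{-2}$, which is below $1/30$ for large $C_0$. ∎

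We now strengthen the oracle. A *label algorithm* chooses in each step an orthant $o$ and a list of pairs $(k,o')$. It sees the corresponding marks, and it also sees $\sigma_o$ if one of them equals $1$ and has $k=\bar r+1$. This information determines the loss functions at all corresponding scenarios.

**Lemma 4 (Information Bound).** *Suppose that a label algorithm submits at most $T$ pairs in total and uses each orthant in at most $r$ steps. Then the Kullback–Leibler divergence between its transcripts under $\mathbb Q_+$ and $\mathbb Q_-$ is at most $3\eta^2T\Lambda^{-1-\gamma}$.*

*Proof.* Condition on the internal randomness. Given the past, the next marks have the same law under both distributions, and a newly revealed sign has its prior law. Let $\mathcal N$ be the number of signs revealed. By the chain rule, the divergence equals

$$\eta\log\frac{1+\eta}{1-\eta}\cdot\mathbb E_+\mathcal N\le3\eta^2\,\mathbb E_+\mathcal N.$$

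It remains to show that $\mathbb E_+\mathcal N\le T\Lambda^{-1-\gamma}$. If $\bar r=0$, this holds because $\gamma=0$ and each new mark equals $1$ with probability $1/\Lambda$.

Let $\bar r=r$. Call a mark *early* if it equals $1$, lies in slab $k$, and is revealed in the $i$-th step on its orthant with $k>i$. Revealing $\sigma_o$ requires a mark equal to $1$ in slab $r+1$. Such a mark is early and forces $\ell_o=r$. So $\mathcal N$ is at most the number of level-$r$ orthants on which an early mark is found.

Consider the $i$-th step on an orthant $o$ that has shown no early mark so far. All marks equal to $1$ seen on $o$ lie in slabs $k\le i-1$. By independence across orthants, the posterior of $\ell_o$ is proportional to its prior times the likelihood of the marks seen on $o$. For $\ell\ge i-1$, the factors from slabs $k\le i-1$ do not depend on $\ell$. The other factors have the form $1-\pi_k(\ell)$ and are nonincreasing in $\ell$. Hence

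$$\Pr(\ell_o=r\mid\text{past})\le\mu_r/\mu_{i-1}.$$

Given the past and $\ell_o=r$, each listed mark in a slab $k>i$ equals $1$ with probability at most $\Lambda^{s_{k-1}-1}\le\Lambda^{s_i-1}$. Suppose the list has length $T'$. The conditional probability that $\ell_o=r$ and this step finds an early mark is then at most

$$
T'\,\frac{\mu_r}{\mu_{i-1}}\,\Lambda^{s_i-1}=T'\,\Lambda^{-\sum_{k=i}^ra_ks_{k-1}+s_i-1}=T'\Lambda^{-1-\gamma},
$$

where the last equality is (6). Summing over the steps proves the claim. ∎

*Proof of Theorem 1.* We first show that, on the event of Lemma 3, a correct answer identifies which of $\mathbb Q_\pm$ was used.

- For task 1, take $\theta=\pi/2\omega$. After division by $\tau$ and subtraction of $1$, a correct answer is within $2\delta$ of $\Phi_\pm(1)$. By Lemma 2, these two values differ by at least $8\delta$.
- For task 2, take $\theta=0$. After division by $\tau\omega=G_0/2$, a correct answer is within $2\delta$ of $\Phi_\pm'(0)$. These values also differ by at least $8\delta$.
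- For task 3, a correct answer satisfies $|\Phi'_\pm(\sin\omega\theta)\cos\omega\theta-\sin\omega\theta|\le2\delta$. Since $|\Phi'_\pm|\le1$, this forces $|\cos\omega\theta|>1/2$. By Lemma 2, it cannot then hold for both signs.

Let $T=\Lambda^{1+\gamma}/(150\eta^2)$, and suppose that the expected cost is at most $T/30$ on every instance. Stop the algorithm before its cost exceeds $T$. This happens with probability at most $1/30$. Also stop it if a new draw of $\xi_1$ falls in an orthant already used. This happens with probability at most $(T+1)^22^{-d}\le1/30$ for large $C_0$.

The stopped algorithm can be simulated by a label algorithm as in Lemma 4. An algorithm with $r$ rounds of arbitrary queries can be simulated too, without the second stopping rule, by splitting each round into one step per orthant.

We obtain a test that is correct with probability at least $2/3-3/30=17/30$ under each of $\mathbb Q_\pm$. The total variation distance between the transcripts is therefore at least $2/15$. By Lemma 4 and Pinsker's inequality, it is at most

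$$\sqrt{\tfrac32\,\eta^2\,T\,\Lambda^{-1-\gamma}}=\tfrac1{10},$$

a contradiction. Finally, $T/30\ge c\,n^{-6}\kappa^{1+\gamma}\delta^{-2}$. ∎

### B.3 Proof of Theorem 2 in Section 4.1

Condition on $m$, and put $\alpha_m=Z_m(\theta)/\kappa\in[1/\kappa,1]$. For $n=1$, the sampler is ordinary rejection sampling. A trial costs $1\le\kappa\alpha_m$ and accepts with probability $\alpha_m$, so the result follows. Assume now that $n\ge2$, and set

$$w^*=\prod_jK_j^{-1/n},\qquad Y=\prod_j\varphi(K_j).$$

**Lemma 5 (Resolution in $r$ Batches).** *If $V\le w^*$, then Step 3 resolves every replicate.*

*Proof.* Let $I_k$ be the set of replicates first resolved in batch $k$, and let $I_{r+1}$ contain the rest. Suppose that $I_{r+1}\ne\emptyset$. Put $u_j=1-\log K_j/\log H\in[0,1]$, and define

$$
t_0=1,\qquad t_k=\frac1n\sum_{j\in I_k\cup\dots\cup I_{r+1}}u_j-\gamma\quad(1\le k\le r+1).
$$

For $k\le r$ we have $w_k=w^*H^{-(t_k+\gamma)}$. Since $V\le w^*$, it follows that $H^{1+\gamma}w_k/V\ge H^{1-t_k}$. Each $K_j=H^{1-u_j}$ is an integer that is at most $H$. Hence every $j$ with $u_j\ge t_k$ is resolved by the end of batch $k$.

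The largest $u_j$ that is unresolved before batch $k$ is at least $t_k+\gamma\ge t_k$. Thus every $I_k$ is nonempty. It follows that $r<n$, and that $a_k=|I_k|/n$ defines a vector in $\mathcal A(r,n)$.

For $j\in I_k$ we have $u_j\le t_{k-1}$, with strict inequality when $k\ge2$. Therefore

$$
t_k-t_{k+1}\le a_kt_{k-1}\quad(1\le k\le r),\qquad t_{r+1}+\gamma\le a_{r+1}t_r,\qquad t_r>0.
$$

By (4) and (5), the first inequalities give $\mathcal D_r(t)\le a_1\cdots a_r$. The other two give

$$
\mathcal D_r(t)\ge P_{r+1}t_r-P_r(a_{r+1}t_r-\gamma)=P_{r+2}t_r+P_r\gamma>P_r\gamma.
$$

Thus $\gamma<a_1\cdots a_r/P_r$, contradicting (3). ∎

*Proof of Theorem 2.* We proceed in three steps.

**Step 1. The acceptance event.** Since $1-t\le e^{-t}$ and $\sum_{i<K}1/i\ge\log K$, we have $\varphi(K)\le K^{-1/n}$. Applying $1-1/(ni)\ge(1-1/i)^{1/n}$ for $i\ge2$ gives $\varphi(K)\ge(1-1/n)K^{-1/n}$. Hence

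$$w^*/4\le Y\le w^*.\tag{8}$$

By Lemma 5, a trial accepts exactly when $V\le Y$.

**Step 2. Exactness.** Given $x$, the $K_j$ are independent geometric variables with parameters $q_j=Z_{m,j}(\theta,x)/\kappa$. The binomial series gives

$$
\mathbb E[\varphi(K_j)\mid x]=q_j\sum_{k\ge0}(1-q_j)^k\prod_{i=1}^k\frac{i-1/n}{i}=q_j\cdot q_j^{-(1-1/n)}=q_j^{1/n}.
$$

So $x$ is accepted with probability $\prod_jq_j^{1/n}$, and a trial accepts with probability $\alpha_m$.

Given $x$, the point $y_{j,K_j}$ follows the kernel law reweighted by $e^{L/\tau}$. It is conditionally independent of $(K_1,\dots,K_n,V)$, which determine acceptance. The output therefore has law $\mathbb P^*_\theta$.

**Step 3. Cost.** Since $1/H\le w_k\le w^*$, the first batch is nonempty, and a trial costs at most

$$n\min\{H,\ H^{1+\gamma}w^*/V\}.\tag{9}$$

For $t\ge1$ we have $\int_0^1\min\{H,t/v\}\,dv\le t\log(eH)$. Averaging (9) over $V$ thus gives at most $n\,w^*H^{1+\gamma}\log(eH)$.

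We use the inequality of Harris (1960): if $f$ is nondecreasing and $g$ is nonincreasing in countably many independent real variables, and both are square integrable, then $\mathbb Efg\le\mathbb Ef\,\mathbb Eg$. Given $x$ and all the $y_{j,i}$, the variable $H$ is nondecreasing in the $V_{j,i}$, and $w^*$ is nonincreasing. The law of $H$ does not depend on this conditioning. With (8), the expected cost of a trial is at most

$$4n\alpha_m\,\mathbb E\big[H^{1+\gamma}\log(eH)\big].$$

Since $\gamma\le1$,

$$H^{1+\gamma}\log(eH)\le\kappa^{1+\gamma}\log(e\kappa)\max\{1,H/\kappa\}^3.$$

Moreover, $\Pr(H>t)\le ne^{-t/\kappa}$ for integers $t\ge2$, so the last factor has mean $\mathcal O(\log^3(2n))$. The mean of (9) is therefore $\mathcal O(\mathcal T\alpha_m)$. The expected number of trials is $1/\alpha_m$, and Wald's identity completes the proof. ∎

### B.4 Proof of Theorem 3 in Section 4.2

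**Lemma 6 (Smoothness).** *The gradient of $F$ is $S_F$-Lipschitz.*

*Proof.* Let $\Delta=L(\theta+v;x,y)-L(\theta;x,y)$, and let $\mathbb E_m$ denote expectation under the $m$-th component of $\mathbb P^*_\theta$. Then

$$
\frac{Z_m(\theta+v)}{Z_m(\theta)}=\mathbb E_m\prod_j\big(\mathbb E_m[e^{\Delta/\tau}\mid x,j]\big)^{1/n}.
$$

This ratio is at least $e^{\mathbb E_m\Delta/\tau}$ by Jensen's inequality, and at most $\mathbb E_me^{\Delta/\tau}$ by the AM–GM inequality. Since $|\Delta|\le G\|v\|$, Hoeffding's lemma gives

$$\tau\log\mathbb E_me^{\Delta/\tau}\le\mathbb E_m\Delta+G^2\|v\|^2/(2\tau).$$

Now use $|\Delta-\langle\nabla_\theta L,v\rangle|\le S\|v\|^2/2$, average over $m$, and apply (2). This gives

$$|F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle|\le S_F\|v\|^2/2$$

for all $\theta$ and $v$, which is equivalent to the claim. ∎

*Proof of Theorem 3.* **Item 1.** Let $J$ be the number of trials in one call of the sampler, and put $\hat F=B-\tau\sum_{i<J}1/i$. Given $m$, the sum has mean

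$$\sum_{i\ge1}(1-\alpha_m)^i/i=-\log\alpha_m.$$

Hence $\mathbb E\hat F=F(\theta)$. The sum is at most $\log(eJ)$, the function $\log^2(et)$ is concave on $[1,\infty)$, and $\mathbb EJ\le\kappa$. So $\operatorname{Var}\hat F\le\tau^2\log^2(e\kappa)$. Average $\lceil3\log^2(e\kappa)/\delta^2\rceil$ copies and apply Chebyshev's inequality.

**Item 2.** By (2), each sample gives an unbiased gradient of norm at most $G$. Average $\lceil3G^2/\varepsilon^2\rceil$ copies.

**Item 3.** Let $\mathcal G$ be an $\varepsilon/(3S_F)$-net of the ball, with $\log(2|\mathcal G|)=\mathcal O(\log(2+R_\Theta S_F/\varepsilon))$. Split $\mathcal G$ into at most $(1+2R_\Theta G/\tau)^{d_\theta}$ parts, each within distance $\tau/G$ of a center $\theta_0$.

For one part, run the sampler at all its points with the same random variables, merging the $k$-th batches of the runs. This is still an $r$-batch algorithm. Every loss in the part is at most $\min\{B,L(\theta_0;\cdot)+\tau\}$, and a larger loss has earlier first hits. A merged trial therefore costs at most (9), computed for this larger loss. Its mean cost is $\mathcal O(\mathcal T\alpha_m(\theta_0))$. The same bound holds for $n=1$, where a trial costs $1$.

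Each point of the part accepts with probability at least $\alpha_m(\theta_0)/e$ per trial. By a union bound, all points have accepted after $\mathcal O(\log(2|\mathcal G|)/\alpha_m(\theta_0))$ trials in expectation. By Wald's identity, we obtain one exact sample for every point of the part at cost $\mathcal O(\mathcal T\log(2|\mathcal G|))$.

Repeat this independently $\mathcal O(G^2\varepsilon^{-2}\log(2|\mathcal G|))$ times for every part. By the bounded-differences inequality and a union bound, all averaged gradients are within $\varepsilon/3$ of the truth with probability at least $2/3$. By Lemma 6, some point of $\mathcal G$ has gradient norm at most $\varepsilon/3$. The point with the smallest estimated norm therefore has true norm at most $\varepsilon$.

**Item 4.** We follow Ghadimi and Lan (2013). Run $K=\lceil2BS_FG^2\varepsilon^{-4}\rceil$ steps of size $\beta=\varepsilon^2/(S_FG^2)$, using one sample per step. Lemma 6 and $0\le F\le B$ give

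$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta^k)\|^2\le\frac{B}{\beta K}+\frac{\beta S_FG^2}{2}\le\varepsilon^2.
$$

Output a uniformly random iterate. ∎

### B.5 Proof of Proposition 1 in Section 5

Since $P_1=P_2=1$, the first two formulas follow by maximizing $a_1$ and $a_1a_2$, with the last entry of $a$ equal to $1/n$.

For the lower bound, take $a_1=\dots=a_r=\lfloor(n-1)/r\rfloor/n\ge1/(2r)$, and use $P_r\le1$.

For the upper bound, (4) gives $P_r\ge a_1+a_r$. Since $a_1a_r\le(a_1+a_r)^2/4$, the AM–GM inequality yields

$$
\frac{a_1\cdots a_r}{P_r}\le\frac14\,(a_1+a_r)\,a_2\cdots a_{r-1}\le\frac14(r-1)^{-(r-1)}.
$$

For $r\in\{2,3,4\}$ we have $P_r=1-\sum_{i=2}^{r-1}a_i$. As $n\to\infty$, let $a_{r+1}\to0$, let $a_1$ and $a_r$ tend to $1/(2r-2)$, and let the other entries tend to $1/(r-1)$. Every inequality above then becomes an equality in the limit. ∎
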